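\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\allowdisplaybreaks

\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\RR{\mathbb R}
\def\B{\mathcal B}
\def\C{\mathcal C}
\def\M{\mathcal M}
\def\N{\mathcal N}
\def\cP{\mathcal P}
\def\MI{\mathsf I}
\def\hh{\mathsf h}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\One{\mathbf 1}
\def\bbeta{\boldsymbol\beta}
\def\bx{\bm x}
\def\bv{\bm v}
\def\bu{\bm u}
\def\ba{\bm a}
\def\bb{\bm b}
\def\bh{\bm h}
\def\by{\bm y}
\def\be{\bm e}
\def\Id{{\bf I}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Exact Memory Limits and Optimality of Student-$t$ Inference for Online Quantile Regression}}
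\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how short a confidence interval can be when only a limited number of bits is kept from the data. Parallel stochastic subgradient descent (SSGD) keeps $K$ estimates of a $d$-dimensional quantile regression coefficient. For any linear functional requested later, it returns a Student-$t$ interval with $K-1$ degrees of freedom. We prove that no other use of the same memory does better in the worst case. Let $N$ be the sample size and let the eigenvalues of the sandwich covariance lie in $[1,\kappa]$. Suppose that a summary of $\frac d2\log_2N+\nu\frac d2\log_2\kappa$ bits supports root-$N$ estimation and level $1-\alpha$ intervals. As $d$, $\kappa$ and $N/\kappa$ grow, the worst-case root-mean-square half-length is then at least $t_{1-\alpha/2,\nu}$ standard errors. The summary is arbitrary and may be computed offline. A rounded version of parallel SSGD attains this bound, with the exact constant, for every integer $\nu=K-1$ and every $\alpha$. We also show that this budget permits joint regions for $m$ functionals, of bounded relative width at every level, if and only if $m\le K-1$. The proofs rest on a sharp, dimension-free inequality for relative entropy along the heat flow.
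\end{abstract}

\section{Introduction}

A streaming algorithm discards its data. Whatever it keeps must answer the questions that are asked afterwards, and many of these cannot be listed in advance. In quantile regression (Koenker and Bassett, 1978), a typical question concerns $\bv^\top\bbeta^*$, the conditional quantile at a covariate value $\bv\in\RR^d$ that arrives after the model has been fitted. One stored vector gives a point estimate for every $\bv$. The standard error, however, is $(\bv^\top V\bv/N)^{1/2}$, where $N$ is the sample size and $V$ is the $d\times d$ sandwich covariance. Uncertainty quantification therefore appears to need far more memory than estimation.

Online inference methods respond in two ways. Covariance estimators (Chen et al., 2020; Zhu et al., 2023) and random scaling (Lee et al., 2025) maintain a $d\times d$ matrix unless the functionals are prespecified. Replication methods keep several estimates instead (Fang et al., 2018; Lam and Wang, 2023; Su and Zhu, 2023; Zhu et al., 2024). For quantile regression, Wei et al.\ (2026) run stochastic subgradient descent (SSGD) on $K$ disjoint streams, keep the $K$ suffix averages, and bound the coverage error of the resulting Student-$t$ interval. The saving in memory is paid for in length. With their default $K=6$, a $95\%$ interval needs $72\%$ more data to match the mean squared length of the interval that knows $V$. This loss does not vanish as $N$ grows, and no refinement of the Gaussian approximation reduces it.

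It is not clear whether the loss is due to the method or to the memory constraint. The same bits could hold a low-rank approximation of $V$, many coarsely quantized replicates, or a nonlinear hash of the data. Student's distribution arises from independent Gaussian replicates, and a general summary contains none. We show that Student's quantile is nevertheless the exact minimax length over all summaries. Once the point estimate has been stored, the memory needed for one more vector buys one degree of freedom and no more.

The closest statistical result is due to He and Lam (2024). They show that batching and related $t$-intervals are optimal within a class of homogeneous intervals built from a given number of runs of a black-box estimator. There the stored objects are estimates by assumption, whereas here the choice of what to store is the question. Lower bounds under memory or communication constraints have mostly concerned point estimation (Zhang et al., 2013; Steinhardt and Duchi, 2015; Sharan et al., 2019; Wu et al., 2026). The closest computational results concern sketching. Andoni et al.\ (2016) show that approximating $\bv^\top V\bv$ to relative accuracy $\varepsilon$, for each $\bv$, takes $d/\varepsilon^2$ bits up to logarithmic factors. Kane et al.\ (2010) and Jayram and Woodruff (2013) determine the space needed to sketch Euclidean norms up to constant factors. We borrow from them the idea of adding up the information required at different scales. A constant factor in memory is the difference between $K=2$ and $K=20$, so such bounds cannot identify the optimal interval.

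To obtain the constant, we replace the discrete sum over scales by the heat flow. We bound the information that a summary carries about a standard error by the information in a $\chi^2_\nu$ variable, where $\nu$ is the number of bits spent per coordinate and per binary scale. Craig's (1991) formula for the Gaussian tail then converts this bound into Student's distribution without any loss.

\textit{Contributions.}
\textbf{(1)} We prove a Student-$t$ lower bound on interval length for every summary with a given number of bits (Section~\ref{sec_student}). Its main ingredient is a sharp entropy inequality (Section~\ref{sec_entropy}). A length penalty persists for well-conditioned designs (Section~\ref{sec_well}).
\textbf{(2)} We show that rounded parallel SSGD attains the bound at polynomial sample sizes, which identifies the minimax length exactly (Sections~\ref{sec_round} and~\ref{sec_exact}).
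\textbf{(3)} We show that the failure of Hotelling's statistic for $m\ge K$ functionals is shared by every method with the same memory (Section~\ref{sec_joint}).

\textit{Notation.}
We write $|\cdot|$ for the Euclidean and operator norms, $\|X\|_s=(\EE|X|^s)^{1/s}$, and $\be_i$ for a standard basis vector. Mutual information $\MI$, differential entropy $\hh$ and relative entropy $\KL$ are measured in nats, and $\TV$ denotes total variation distance. For a standard normal $G$, let $\Psi(t)=\PP(|G|\le t)$. For real $\nu>0$, $T_\nu=G/\sqrt{\chi^2_\nu/\nu}$ is a Student variable. The $(1-\alpha/2)$ quantiles of $G$ and $T_\nu$ are $z_{1-\alpha/2}$ and $t_{1-\alpha/2,\nu}$. We write $a\ll b$ if $a/b\to0$.

\section{Quantile Regression under a Memory Budget}

This section specifies the statistical model and the requirements placed on a stored summary.

\subsection{Model and Assumptions}

Fix $\tau\in(0,1)$. We observe $N$ i.i.d.\ pairs $(y_i,\bx_i)$ with $y=\bx^\top\bbeta^*+\epsilon$ and $\PP(\epsilon\le0\mid\bx)=\tau$. Let $\rho_\tau(t)=t(\tau-\One_{\{t<0\}})$ be the check loss and $f_{\epsilon\mid\bx}$ the conditional error density. Define
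\[
A=\EE[f_{\epsilon\mid\bx}(0)\bx\bx^\top],\quad S=\tau(1-\tau)\EE[\bx\bx^\top],\quad V=A^{-1}SA^{-1},\quad \sigma^2(\bv)=\bv^\top V\bv .
\]
Throughout, $\Gamma\ge1/\{\tau(1-\tau)\}$ is a fixed constant.

\begin{assumption}[Conditional density]\label{as1}
For almost every $\bx$, the density $f_{\epsilon\mid\bx}$ is bounded by $\Gamma$, is $\Gamma$-Lipschitz, and satisfies $f_{\epsilon\mid\bx}(0)\ge1/\Gamma$.
\end{assumption}

\begin{assumption}[Design and parameter]\label{as2}
For every $\bv\ne\mathbf 0$, $0<\|\bv^\top\bx\|_4\le\Gamma\|\bv^\top\bx\|_2<\infty$. Moreover, $\bbeta^*\in[-1,1]^d$ and $\Id_d\preceq V\preceq\kappa\Id_d$.
\end{assumption}

Let $\cP(d,\kappa)$ be the class of distributions that satisfy both assumptions. These are uniform versions of the density and fourth-moment conditions of Wei et al.\ (2026). The bounds on $\bbeta^*$ and $V$ fix the range of the numbers to be stored, which any count of bits requires.

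\subsection{Inference from a Stored Summary}

A \emph{$B$-bit summary} is a measurable function $M$ of the data and of an independent random seed $U$ that takes at most $2^B$ values. The seed is stored free of charge, and we write $\M=(M,U)$. The computation of $M$ is unrestricted. In particular, the final state of any streaming algorithm with $B$ bits of memory is a $B$-bit summary, whatever the number of passes.

A query is an $m\times d$ matrix $R$ of rank $m$, which is not known when $M$ is computed. The answer is a confidence region for $R\bbeta^*$. The half-width of a set $\C\subset\RR^m$ in direction $\bu$ is
\[
w(\C,\bu)=\tfrac12\sup\{\bu^\top(\bm\vartheta-\bm\vartheta'):\bm\vartheta,\bm\vartheta'\in\C\}.
\]
Fix an arbitrary constant $C_0\ge1$.

\begin{definition}\label{def}
A summary \emph{supports $(m,\alpha,c)$-inference} if there are estimates $\hat\mu(\bv)$ and nonempty closed regions $\C_R$, depending measurably on $\M$ and the query alone, such that for all $P\in\cP(d,\kappa)$ and all $\bv$, $R$ and $\bu$,
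\begin{align}
\sqrt N\,\EE|\hat\mu(\bv)-\bv^\top\bbeta^*|&\le C_0\,\sigma(\bv),\label{E}\\
\PP(R\bbeta^*\in\C_R)&\ge1-\alpha,\label{C}\\
N\,\EE\, w(\C_R,\bu)^2&\le c^2\sigma^2(R^\top\bu).\label{L}
\end{align}
\end{definition}

Condition~\eqref{E} asks for root-$N$ point estimates, which need not be efficient. For $m=1$, \eqref{C} and \eqref{L} ask for valid intervals whose root-mean-square half-length is at most $c$ standard errors. The Wald interval with known $V$ corresponds to $c=z_{1-\alpha/2}$, so $c^2/z_{1-\alpha/2}^2$ is the factor by which the sample must grow to match it.

We measure memory on the scale
\begin{equation}\label{budget}
\B(\nu)=\frac d2\log_2N+\nu\,\frac d2\log_2\kappa,\qquad \nu\ge0 .
\end{equation}
The first term is the familiar cost of recording $d$ coordinates to precision $N^{-1/2}$ (Rissanen, 1984). Standard errors of unit contrasts range from $N^{-1/2}$ to $(\kappa/N)^{1/2}$, and recording one further vector over this range costs about $\frac d2\log_2\kappa$ bits.

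\section{Lower Bounds for Arbitrary Summaries}

We first state the lower bound. We then give the two inequalities that produce Student's distribution, and finally consider bounded condition numbers.

\subsection{The Student-$t$ Lower Bound}\label{sec_student}

\begin{theorem}[Student-$t$ lower bound]\label{thm_lower}
Fix $\alpha\in(0,1)$, $c\in(0,\infty)$ and a real number $\nu\ge0$. Consider a sequence of problems with $\min\{d,\kappa,N/\kappa\}\to\infty$. If summaries of at most $\B(\nu+o(1))$ bits support $(1,\alpha,c)$-inference, then $\nu>0$ and
\[
c\ \ge\ t_{1-\alpha/2,\,\nu}.
\]
\end{theorem}

No relation between $d$ and $\kappa$ is required. The case $\nu=0$ shows that the memory needed for estimation does not suffice for inference, even if intervals may be longer by any constant factor. For finite $\nu$, no method attains the Gaussian quantile. At high confidence the length must grow at least like $\alpha^{-1/\nu}$, compared with $\sqrt{2\log(1/\alpha)}$ when $V$ is known.

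The hard instances have Gaussian covariates with a common form of collinearity: a small fraction of the covariates are nearly linear functions of the others. The standard error of a prediction at $\bv$ then depends on how far $\bv$ departs from these linear relations. The summary must allow this distance to be estimated at whichever scale it occurs.

\subsection{Degrees of Freedom from Entropy}\label{sec_entropy}

The problem thus reduces to estimating the distance from a query point to a vector $X\in\RR^D$, given only a summary of $X$. We take the query point to be $X+\sqrt sZ$, where $Z\sim\N(\mathbf 0,\Id_D)$ is independent of everything else, and we ask how well two values of $s$ can be distinguished.

\begin{proposition}[Relative entropy along the heat flow]\label{prop_heat}
Let $X$ be a bounded random vector in $\RR^D$. Let $u_s$ be the density of $X+\sqrt sZ$, and let $k(s)=s\int|\nabla u_s|^2/u_s$. For $\theta\in(0,1)$, put $g(t)=t\{1-(1-\theta)t\}$. Then for every $s>0$,
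\begin{equation}\label{heat1}
\KL(u_{\theta s}\,\|\,u_s)\le\frac{(1-\theta)^2}{2}\int_0^1\frac{t^2}{g(t)}\,k\big(sg(t)\big)\,dt,
\end{equation}
with equality when $X$ is constant. Consequently,
\begin{equation}\label{heat2}
\int_0^1\KL(u_{\theta s}\,\|\,u_s)\,\frac{ds}{s}\le\frac{\theta-1-\log\theta}{2}\int_0^1k(s)\,\frac{ds}{s}.
\end{equation}
\end{proposition}

The dimension $D$ does not appear in these bounds. We apply them to the conditional law of $X$ given the summary. Then $k(s)$ can be read as the number of directions that the summary determines at resolution $\sqrt s$, and its integral is controlled by the information stored. The factor $(\theta-1-\log\theta)/2$ is the relative entropy between two scalings of a $\chi^2_1$ variable. The proof uses a standard computation of entropy dissipation, along the variance schedule of the Gaussian F\"ollmer process (F\"ollmer, 1985).

\begin{proposition}[Comparison with $\chi^2_\nu$]\label{prop_chi}
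Let $X$ be uniform on $[-1,1]^D$, let $\M$ be any random element, and let $Z$ be independent of $(X,\M)$. Let $c,L>0$ and $\infty>\nu\ge2\{\MI(X;\M)+D\}/L$. For a measurable function $\ell\ge0$, write $\ell_s=\ell(\M,X+\sqrt sZ)$, and suppose that
\[
\EE\,\ell_s^2\le c^2(s+e^{-L})\qquad\text{for all }s\in(0,1].
\]
Let $\log\varsigma$ be uniform on $[-L,0]$ and independent of $(X,\M,Z)$. Then for every $\lambda>0$,
\begin{equation}\label{laplace}
\EE\exp(-\lambda\ell_\varsigma^2/\varsigma)\ge\EE\exp\{-\lambda c^2(\chi^2_\nu/\nu+1/L)\},
\end{equation}
and consequently
\begin{equation}\label{student}
\EE\,\Psi(\ell_\varsigma/\sqrt\varsigma)\le\PP(|T_\nu|\le c)+c/\sqrt L .
\end{equation}
\end{proposition}

The left side of~\eqref{student} is the coverage of an interval of half-length $\ell_\varsigma$ when the estimation error is Gaussian with variance $\varsigma$. A sketch made of $\nu$ Gaussian projections of $X$ gives a variance estimate distributed as $\chi^2_\nu/\nu$. Inequality~\eqref{laplace} says that, for large $L$, no encoding with the same information does better in the Laplace transform order.

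\subsection{Well-Conditioned Designs}\label{sec_well}

The exact constant in Theorem~\ref{thm_lower} requires $\kappa\to\infty$. The existence of a penalty does not.

\begin{proposition}[Bounded condition number]\label{prop_well}
Fix $\alpha\in(0,1)$. There is $a>0$, depending only on $(\alpha,C_0)$, with the following property. Let $b\ge1$ and $\kappa\ge3$, and let $d$ and $N$ exceed a constant depending on $(b,\alpha,\tau,C_0)$. If a summary of at most $\frac d2\log_2N+bd$ bits supports $(1,\alpha,c)$-inference, then $c^2\ge z_{1-\alpha/2}^2+a/b$.
\end{proposition}

For comparison, $t^2_{1-\alpha/2,\nu}-z^2_{1-\alpha/2}$ is of order $1/\nu$ for large $\nu$. The proof is an indexing argument of the kind used by Andoni et al.\ (2016).

\section{Optimality of Parallel Online Inference}

We now show that the procedure of Zhu et al.\ (2024) and Wei et al.\ (2026) meets the lower bound. We add a projection, to obtain uniformity over $\cP(d,\kappa)$, and a rounding step, so that bits can be counted.

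\subsection{Rounded Parallel SSGD}\label{sec_round}

Split the data into $K\ge2$ streams of length $n=\lfloor N/K\rfloor$. Let $\Pi$ be the projection onto $[-2,2]^d$, and set $\gamma=n^{-3/4}$ and $n_0=\lceil n^{7/8}\rceil$. On each stream, start from $\bbeta_0=\mathbf 0$ and compute
\begin{equation}\label{ssgd}
\bbeta_i=\Pi\Big[\bbeta_{i-1}+\gamma\bx_i\big(\tau-\One_{\{y_i<\bx_i^\top\bbeta_{i-1}\}}\big)\Big],\qquad
\bbeta^{\mathrm{SF}}=\frac1{n-n_0}\sum_{i=n_0}^{n-1}\bbeta_i .
\end{equation}
Fix $\eta\in(0,1)$. Round each coordinate of each suffix average to a neighboring multiple of $\eta\sqrt{K/N}$, independently and without bias. Call the results $\tilde\bbeta_{(1)},\ldots,\tilde\bbeta_{(K)}$. The summary consists of $\tilde\bbeta_{(1)}$ and the differences $\tilde\bbeta_{(k)}-\tilde\bbeta_{(1)}$. If some difference has norm above $\eta^{-1}\sqrt{d\kappa K/N}$, we declare an overflow and store all differences as zero.

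From the $K$ decoded vectors, compute their mean $\bar\bbeta$ and the sample variance $\hat\sigma^2(\bv)$ of their inner products with $\bv$. For a critical value $c_1$, report $\hat\mu(\bv)=\bv^\top\bar\bbeta$ and
\begin{equation}\label{region}
\C_R=\Big\{\bm\vartheta\in\RR^m:\ |\bu^\top(\bm\vartheta-R\bar\bbeta)|\le c_1\hat\sigma(R^\top\bu)/\sqrt K\ \text{ for all }\bu\in\RR^m\Big\}.
\end{equation}
This is the $t$-interval for $m=1$ and Hotelling's ellipsoid for $m\ge2$. For integers $\nu\ge m$, let
\[
h_{m,\nu}(\alpha)=\Big(\frac{\nu m}{\nu-m+1}F_{1-\alpha;\,m,\,\nu-m+1}\Big)^{1/2},
\]
where $F_{1-\alpha;\cdot,\cdot}$ is the $(1-\alpha)$ quantile of the $F$ distribution. Thus $h_{1,\nu}(\alpha)=t_{1-\alpha/2,\nu}$.

\begin{theorem}[Validity of the rounded summary]\label{thm_upper}
There is an absolute constant $a_0\ge1$ with the following property. Fix $K\ge2$, $1\le m\le K-1$, $\alpha\in(0,1)$ and $c>c_1>h_{m,K-1}(\alpha)$. There is $\eta_0>0$, independent of $(N,d,\kappa)$, such that whenever $\eta\le\eta_0$ and $N\ge(d\kappa/\eta)^{a_0}$, the rounded summary has at most
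\[
\B(K-1)+Kd\log_2(7/\eta^2)
\]
bits and supports $(m,\alpha,c)$-inference through~\eqref{region}.
\end{theorem}

\subsection{The Exact Minimax Length}\label{sec_exact}

Let $c^*_\alpha(B)$ be the infimum of all $c$ for which some $B$-bit summary supports $(1,\alpha,c)$-inference on $\cP(d,\kappa)$. Theorems~\ref{thm_lower} and~\ref{thm_upper} determine its limit.

\begin{corollary}[Exact minimax length]\label{cor}
Fix an integer $K\ge2$ and $\alpha\in(0,1)$. Suppose that $d,\kappa\to\infty$, $N\ge(d\kappa)^{2a_0}$, $B>\B(K-1)$, and $d\ll B-\B(K-1)\ll d\log\kappa$. Then
\[
c^*_\alpha(B)\longrightarrow t_{1-\alpha/2,\,K-1}.
\]
\end{corollary}

Table~\ref{tab} expresses this limit as a loss of sample size. In the regime of Corollary~\ref{cor}, the entries can be reduced only by adding memory.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
 & $K=2$ & $K=3$ & $K=6$ & $K=11$ & $K=21$\\
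\midrule
$95\%$ level & 42.0 & 4.82 & 1.72 & 1.29 & 1.13\\
$99\%$ level & 611 & 14.8 & 2.45 & 1.51 & 1.22\\
\bottomrule
\end{tabular}
\caption{The minimax sample-size factor $t^2_{1-\alpha/2,K-1}/z^2_{1-\alpha/2}$ at memory $\B(K-1)$.}
\label{tab}
\end{table}

\subsection{Joint Confidence Regions}\label{sec_joint}

With $K$ replicates, the sample covariance of $m\ge K$ functionals is singular, and Hotelling's statistic is undefined. The next theorem shows that no other summary of the same size avoids this obstruction.

\begin{theorem}[Threshold for joint inference]\label{thm_joint}
Fix $m\ge2$ and a real number $\nu\ge0$. Let $\min\{d,\kappa,N/\kappa\}\to\infty$, and consider summaries of at most $\B(\nu+o(1))$ bits. Suppose that for every $\alpha\in(0,1)$ there is $c_\alpha<\infty$ such that they eventually support $(m,\alpha,c_\alpha)$-inference. Then $\nu>m-1$ and
\[
c_\alpha\ge t_{1-\alpha/2,\,\nu-m+1}\qquad\text{for every }\alpha\in(0,1).
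\]
Conversely, if $\nu\ge m$ is an integer and $N\ge(d\kappa)^{2a_0}$, such summaries exist for any choice of $c_\alpha>h_{m,\nu}(\alpha)$.
\end{theorem}

At the budget $\B(K-1+o(1))$, joint inference at all levels is therefore possible exactly when $m\le K-1$. As $\alpha\to0$, both bounds on $c_\alpha$ are of order $\alpha^{-1/(\nu-m+1)}$, so Hotelling's region also has the optimal dependence on the confidence level.

\begin{remark}[Scope]
The lower bounds concern functionals that are unknown when the summary is formed, and they do not apply to a single prespecified functional. They do apply to the working memory of a streaming algorithm. Theorem~\ref{thm_upper} counts only the bits that are retained. If the streams are processed in turn, the computation also holds the current iterate and a running sum, whatever the value of $K$. The error terms in the proof of Theorem~\ref{thm_lower} decay only logarithmically in $\kappa$; see~\eqref{final}. We do not determine the exact constant for noninteger $\nu$, for bounded $\kappa$, for $m\ge2$, or for mean length in place of mean squared length.
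\end{remark}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D. P. and Zhang, Q. (2016). On sketching quadratic forms. \emph{Innovations in Theoretical Computer Science}.

Chen, X., Lee, J. D., Tong, X. T. and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. \emph{Annals of Statistics} 48.

Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{IEEE MILCOM}.

Fang, Y., Xu, J. and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. \emph{Journal of Machine Learning Research} 19.

F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}. Springer.

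He, S. and Lam, H. (2024). Statistically optimal uncertainty quantification for expensive black-box models. arXiv preprint.

Jayram, T. S. and Woodruff, D. P. (2013). Optimal bounds for Johnson--Lindenstrauss transforms and streaming problems with subconstant error. \emph{ACM Transactions on Algorithms} 9.

Kane, D. M., Nelson, J. and Woodruff, D. P. (2010). On the exact space complexity of sketching and streaming small norms. \emph{Symposium on Discrete Algorithms}.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics} 26.

Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46.

Lam, H. and Wang, Z. (2023). Resampling stochastic gradient descent cheaply for efficient uncertainty quantification. arXiv preprint.

Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2025). Fast inference for quantile regression with tens of millions of observations. \emph{Journal of Econometrics}.

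Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7.

Rissanen, J. (1984). Universal coding, information, prediction, and estimation. \emph{IEEE Transactions on Information Theory} 30.

Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. \emph{Symposium on Theory of Computing}.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control} 2.

Steinhardt, J. and Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. \emph{Conference on Learning Theory}.

Su, W. J. and Zhu, Y. (2023). HiGrad: Uncertainty quantification for online learning and stochastic approximation. \emph{Journal of Machine Learning Research} 24.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

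Wei, Z., Li, J., Wang, L. and Wu, W. B. (2026). Finite-sample distribution theory and efficient large-scale inference for online quantile regression. arXiv:2610.05869.

Wu, Z., Wang, Z. and Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.

Zhang, Y., Duchi, J., Jordan, M. I. and Wainwright, M. J. (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. \emph{Advances in Neural Information Processing Systems}.

Zhu, W., Chen, X. and Wu, W. B. (2023). Online covariance matrix estimation in stochastic gradient descent. \emph{Journal of the American Statistical Association} 118.

Zhu, W., Lou, Z., Wei, Z. and Wu, W. B. (2024). High confidence level inference is almost free using parallel stochastic optimization. arXiv:2401.09346.
\par
\endgroup

\newpage
\appendix

\section{A Reduction Lemma}

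For $\bbeta\in[-1,1]^d$ and $\Id_d\preceq V\preceq\kappa\Id_d$, define $P_{\bbeta,V}$ as follows. The covariate is $\bx\sim\N(\mathbf 0,V^{-1}/\{\tau(1-\tau)\})$. The error is independent of $\bx$ with density $\tau(1-\tau)e^{-\rho_\tau(t)}$, and $y=\bx^\top\bbeta+\epsilon$. Then $\PP(\epsilon\le0)=\tau$ and $A=S=V^{-1}$. Hence the sandwich covariance is $V$, and $P_{\bbeta,V}\in\cP(d,\kappa)$.

By~\eqref{L}, $w(\C_R,\cdot)$ is almost surely a finite seminorm and is therefore continuous. All infima over directions below can thus be taken over rational vectors.

\begin{lemma}\label{lem}
Suppose that a $B$-bit summary supports $(m,\alpha,c)$-inference. Let $\bbeta$ be uniform on $[-1,1]^d$, and draw the data from $P_{\bbeta,V}$.
\begin{enumerate}
\item If $V$ is random and independent of $\bbeta$, then
\[
\MI(\M;V)\le B\log2-\frac d2\log N+\frac12\EE\log\det V+d\log(eC_0).
\]
\item Let $V$ be fixed and block diagonal, and let the rows of $R$ be supported on one block of size $r$. Then
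\[
1-\alpha\le\EE\inf_{\bu\ne\mathbf 0}\Psi\left(\frac{\sqrt N\,w(\C_R,\bu)}{\sigma(R^\top\bu)}\right)+2\varrho_N+\sqrt{\frac{mr|V|}{N}},
\]
where $\varrho_N$ depends only on $(N,m,\tau)$ and tends to zero as $N\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Statement 1.} Since $U$ is independent of $(\bbeta,V)$,
\[
\MI(\M;V)+\MI(\M;\bbeta\mid V)=\MI(M;\bbeta,V\mid U)\le B\log2 .
\]
Given $V$, let $\bv_1,\ldots,\bv_d$ be orthonormal eigenvectors of $V$. Every real random variable $Y$ satisfies $\hh(Y)\le\log(2e\,\EE|Y|)$. Subadditivity of entropy and~\eqref{E} therefore give
\[
\hh(\bbeta\mid\M,V)\le\sum_{j=1}^d\hh\big(\bv_j^\top\bbeta-\hat\mu(\bv_j)\mid V\big)\le d\log\frac{2eC_0}{\sqrt N}+\frac12\EE\log\det V .
\]
As $\hh(\bbeta\mid V)=d\log2$, the claim follows.

\textbf{Statement 2.} Put $\Omega=RVR^\top$ and $\Upsilon=VR^\top\Omega^{-1/2}$. Then $R\Upsilon=\Omega^{1/2}$, $\Upsilon^\top V^{-1}\Upsilon=\Id_m$ and $|\Upsilon|^2\le|V|$. The columns of $\Upsilon$ are supported on the given block.

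Condition on the data, on $U$, and on the coset $\bbeta+\mathrm{range}(\Upsilon)$. Parametrize the coset by $\bbeta+\Upsilon\bh/\sqrt N$, $\bh\in\RR^m$. The posterior density of $\bh$ is proportional to $e^{\Lambda_N(\bh)}$ on the set $\mathcal H=\{\bh:\bbeta+\Upsilon\bh/\sqrt N\in[-1,1]^d\}$, where
\[
\Lambda_N(\bh)=\sum_{i=1}^N\Big\{\rho_\tau(\epsilon_i)-\rho_\tau\big(\epsilon_i-\bm\xi_i^\top\bh/\sqrt N\big)\Big\},\qquad
\bm\xi_i=\Upsilon^\top\bx_i\sim\N\Big(\mathbf 0,\frac{\Id_m}{\tau(1-\tau)}\Big).
\]
The process $\Lambda_N$ is concave and independent of $\bbeta$, and its law depends only on $(N,m,\tau)$.

Let $\bm\psi_N=N^{-1/2}\sum_i\bm\xi_i(\tau-\One_{\{\epsilon_i<0\}})$, which has mean zero and covariance $\Id_m$. Knight's (1998) identity is
\[
\rho_\tau(\epsilon-t)-\rho_\tau(\epsilon)=-t(\tau-\One_{\{\epsilon<0\}})+\int_0^t\big(\One_{\{\epsilon\le s\}}-\One_{\{\epsilon\le0\}}\big)ds,\qquad\epsilon\ne0 .
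\]
The integral has mean $\tau(1-\tau)t^2/2+O(|t|^3)$ and second moment $O(|t|^3)$. Hence $\Lambda_N(\bh)-\bh^\top\bm\psi_N\to-|\bh|^2/2$ in probability for each $\bh$. For concave functions, such convergence is uniform on compact sets in probability (Pollard, 1991). Let $T\ge5$. If $|\bm\psi_N|\le T/4$ and the approximation error on $\{|\bh|\le T\}$ is at most one, then $\Lambda_N\le-T$ on $\{|\bh|=T\}$. Concavity and $\Lambda_N(\mathbf 0)=0$ then give $\Lambda_N(\bh)\le-|\bh|$ for $|\bh|\ge T$. Let $\pi_N$ be the probability measure on $\RR^m$ with density proportional to $e^{\Lambda_N}$. Letting $N\to\infty$ and then $T\to\infty$, we obtain
\[
\varrho_N:=\EE\,\TV\big(\pi_N,\N(\bm\psi_N,\Id_m)\big)\to0 .
\]
(For $N<m$, where $\pi_N$ is undefined, set $\varrho_N=1$.)

Conditioning $\pi_N$ on $\mathcal H$ changes it by $\pi_N(\mathcal H^c)$ in total variation. Let $\bm G\sim\N(\mathbf 0,\Id_m)$ be independent of everything else. The vector $\bm\Delta=\Upsilon(\bm\psi_N+\bm G)/\sqrt N$ is independent of $\bbeta$ and has at most $r$ nonzero coordinates. Therefore
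\[
\EE\,\pi_N(\mathcal H^c)\le\varrho_N+\PP\big(\bbeta+\bm\Delta\notin[-1,1]^d\big)\le\varrho_N+\frac12\sum_j\EE|\Delta_j|\le\varrho_N+\sqrt{mr|V|/N}.
\]
The posterior of $R\bbeta$ is thus within expected total variation $2\varrho_N+\sqrt{mr|V|/N}$ of a Gaussian law with covariance $\Omega/N$. For each $\bu$, the region $\C_R$ lies in a slab on which $\bu^\top\bm\vartheta$ ranges over an interval of half-length $w(\C_R,\bu)$. Whatever its mean, the Gaussian law gives this slab mass at most $\Psi(\sqrt Nw(\C_R,\bu)/\sigma(R^\top\bu))$. By~\eqref{C}, the expected posterior mass of $\C_R$ is at least $1-\alpha$, which completes the proof.
\end{proof}

\section{Proof of the Entropy Inequalities}

\subsection{Proof of Proposition~\ref{prop_heat}}

\begin{proof}
Let $\omega(r)=r-(1-\theta)r^2/s$ for $0<r\le s$, so that $\omega(s)=\theta s$ and $\omega(st)=sg(t)$. Define $\mathcal K(r)=\KL(u_{\omega(r)}\|u_r)$. By the data-processing inequality,
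\[
\mathcal K(r)\le\KL\big(\N(\mathbf 0,\omega(r)\Id_D)\,\|\,\N(\mathbf 0,r\Id_D)\big)\to0\quad\text{as }r\downarrow0,
\]
because $\omega(r)/r\to1$.

Since $X$ is bounded, $u_r$ has Gaussian tails, and $\log u_r$, $\nabla\log u_r$ and $\Delta u_r/u_r$ grow at most quadratically. These bounds are locally uniform in $r>0$. We may therefore differentiate under the integral and integrate by parts. Write $\ba=\nabla\log u_{\omega(r)}$ and $\bb=\ba-\nabla\log u_r$. Using $\partial_ru_r=\frac12\Delta u_r$,
\begin{align*}
\mathcal K'(r)&=\frac{\omega'(r)}2\int\Delta u_{\omega(r)}\log\frac{u_{\omega(r)}}{u_r}-\frac12\int\frac{u_{\omega(r)}}{u_r}\Delta u_r\\
&=\int u_{\omega(r)}\Big\{-\frac{\omega'(r)}2\,\ba^\top\bb+\frac12\,\bb^\top(\ba-\bb)\Big\}\\
&=\int u_{\omega(r)}\Big\{\frac{1-\omega'(r)}2\,\ba^\top\bb-\frac12|\bb|^2\Big\}
\le\frac{\{1-\omega'(r)\}^2}{8}\cdot\frac{k(\omega(r))}{\omega(r)} .
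\end{align*}
The last step maximizes the integrand over $\bb$. Now $1-\omega'(st)=2(1-\theta)t$. Integrating over $r=st\in(0,s]$ gives~\eqref{heat1}.

The total weight in~\eqref{heat1} is
\[
\frac{(1-\theta)^2}2\int_0^1\frac{t\,dt}{1-(1-\theta)t}=\frac12\int_0^{1-\theta}\frac{y\,dy}{1-y}=\frac{\theta-1-\log\theta}2 .
\]
If $X$ is constant, then $k\equiv D$, and both sides of~\eqref{heat1} equal $D(\theta-1-\log\theta)/2$. Finally, $0<g(t)\le1$ implies $\int_0^1k(sg(t))\,ds/s\le\int_0^1k(s)\,ds/s$. Tonelli's theorem gives~\eqref{heat2}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_chi}}

\begin{proof}
Let $P_s$ be the joint law of $(\M,X+\sqrt sZ)$. Let $k_\M$ be the function in Proposition~\ref{prop_heat} for the conditional law of $X$ given $\M$. De Bruijn's identity (Stam, 1959) states that $\frac{d}{ds}\hh(u_s)=k(s)/(2s)$. Adding independent noise does not decrease entropy, and conditioning does not increase it. Hence
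\[
\frac12\EE\int_0^1k_\M(s)\frac{ds}s\le\hh(X+Z)-\hh(X\mid\M)\le\frac D2\log\frac{8\pi e}3-D\log2+\MI(X;\M)\le D+\MI(X;\M).
\]
The middle step uses that $X+Z$ has covariance $\frac43\Id_D$. The marginal law of $\M$ is the same under every $P_s$. Averaging~\eqref{heat2} over $\M$ therefore gives, for every $\theta\in(0,1)$,
\begin{equation}\label{avgKL}
\frac1L\int_{e^{-L}}^1\KL(P_{\theta s}\|P_s)\frac{ds}s\le\frac\nu2(\theta-1-\log\theta).
\end{equation}

Fix $\lambda>0$. The Donsker--Varadhan inequality $\log\EE_Pe^f\ge\EE_Qf-\KL(Q\|P)$, applied with $P=P_s$, $Q=P_{\theta s}$ and $f=-\lambda\ell^2/s$, yields
\[
\log\EE e^{-\lambda\ell_s^2/s}\ge-\lambda c^2\big(\theta+e^{-L}/s\big)-\KL(P_{\theta s}\|P_s).
\]
Average over $s=\varsigma$, and note that $\EE[e^{-L}/\varsigma]\le1/L$. Jensen's inequality and~\eqref{avgKL} give
\[
\log\EE e^{-\lambda\ell_\varsigma^2/\varsigma}\ge-\frac{\lambda c^2}L-\lambda c^2\theta-\frac\nu2(\theta-1-\log\theta).
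\]
At $\theta=(1+2\lambda c^2/\nu)^{-1}$, the last two terms sum to
\[
-\frac\nu2\log(1+2\lambda c^2/\nu)=\log\EE e^{-\lambda c^2\chi^2_\nu/\nu}.
\]
This proves~\eqref{laplace}.

Writing a bivariate standard normal vector in polar coordinates gives Craig's formula,
\[
1-\Psi(t)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{t^2}{2\sin^2\phi}\Big)d\phi,\qquad t\ge0 .
\]
Integrating~\eqref{laplace} with $\lambda=1/(2\sin^2\phi)$ shows that $\EE\Psi(\ell_\varsigma/\sqrt\varsigma)\le\EE\Psi\big(c\sqrt{\chi^2_\nu/\nu+1/L}\big)$. Since $\Psi$ is $1$-Lipschitz and $\EE\Psi\big(c\sqrt{\chi^2_\nu/\nu}\big)=\PP(|T_\nu|\le c)$, we obtain~\eqref{student}.
\end{proof}

\section{Proof of the Lower Bounds in Theorems~\ref{thm_lower} and~\ref{thm_joint}}

\begin{proof}
We treat all $m\ge1$ together and write $c=c_\alpha$ when $m\ge2$. Fix integers $D,p\ge1$, and set
\[
q=m-1+D,\qquad H=1+2pq,\qquad s_0=\frac{H^2}{D\kappa},\qquad L=\log(1/s_0).
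\]
Until Step 4, limits are taken along the sequence of problems with $D$ and $p$ fixed. Thus $L/\log\kappa\to1$, and we may assume that $\kappa>H^2$.

\textbf{Step 1: the prior.} Divide the coordinates into $Q=\lfloor d/(p+q)\rfloor$ blocks of size $p+q$ and a remainder. Let $V$ be block diagonal and equal to the identity on the remainder. For each block, independently draw a $q\times p$ matrix $W$ with i.i.d.\ uniform entries on $[-1,1]$. On that block, define
\[
\bv^\top V\bv=H|\ba|^2+\frac\kappa H|\bb-W\ba|^2,\qquad \bv=(\ba,\bb)\in\RR^p\times\RR^q .
\]
Since $|W|^2\le pq$, we have $H^{-1}|\bv|^2\le|\ba|^2+|\bb-W\ba|^2\le H|\bv|^2$. Hence $\Id_d\preceq V\preceq\kappa\Id_d$. Each block has determinant $H^p(\kappa/H)^q$, so Statement 1 of Lemma~\ref{lem} gives
\[
\MI(\M;V)\le\{\nu+o(1)\}\frac d2\log\kappa+\frac{Qq}2\log\kappa .
\]
The $Qp$ columns of the matrices $W$ are independent, and they affect $\M$ only through $V$. Their mutual informations with $\M$ therefore sum to at most $\MI(\M;V)$. Hence some column $X=W\be_i$, in some block, satisfies
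\begin{equation}\label{column}
\frac2L\,\MI(\M;X)\le\nu+\frac{(\nu+1)q}p+o(1).
\end{equation}
Write $X=(X',X'')\in\RR^{m-1}\times\RR^D$. When $m=1$, the vector $X'$ and the variable $\by$ below are absent.

\textbf{Step 2: the queries.} Write the coordinates of the chosen block as $\RR^p\times\RR^{m-1}\times\RR^D$. For $\bb\in\RR^D$, let $R_{\bb}$ have first row $(\be_i,\mathbf 0,\bb)$ and remaining rows $(\mathbf 0,\be_j,\mathbf 0)$, $j\le m-1$. For $\by\in\RR^{m-1}$, we have $R_{\bb}^\top(1,\by)=(\be_i,\by,\bb)$ and
\[
\sigma^2\big(R_{\bb}^\top(1,\by)\big)=\frac H{s_0}\Big\{s_0+\frac{|\by-X'|^2+|\bb-X''|^2}{D}\Big\}.
\]
Define $\ell(\by,\bb)=\sqrt{Ns_0/H}\;w\big(\C_{R_{\bb}},(1,\by)\big)$, which depends on the data only through $\M$. For every $\bb$, condition~\eqref{L} and Statement 2 of Lemma~\ref{lem} give
\begin{align}
\EE\big[\ell(X',\bb)^2\mid V\big]&\le c^2\big\{s_0+|\bb-X''|^2/D\big\},\label{len}\\
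1-\alpha-\delta&\le\EE\left[\inf_{\by}\Psi\left(\frac{\ell(\by,\bb)}{\sqrt{s_0+(|\by-X'|^2+|\bb-X''|^2)/D}}\right)\,\middle|\,V\right],\label{cov}
\end{align}
where $\delta=2\varrho_N+\sqrt{m(p+q)\kappa/N}\to0$. Because they hold conditionally on $V$, these inequalities remain valid when $\bb$ is a function of $V$ and of independent noise.

\textbf{Step 3: the cost of the additional functionals.} We claim that
\begin{equation}\label{erasure}
\frac2L\,\MI(\M;X'\mid X'')\ge m-1-o(1).
\end{equation}
There is nothing to prove for $m=1$. For $m\ge2$, fix $\alpha'\in(0,1)$ and $T>1$. Apply Step 2 to the regions of level $1-\alpha'$, with $\bb=X''$. Let $\hat\by$ be the first rational vector, in a fixed enumeration, with $\ell(\hat\by,X'')<T\sqrt{s_0}$, and let $\hat\by=\mathbf 0$ if there is none. Then $\hat\by$ is a function of $(\M,X'')$.

By~\eqref{len} and Markov's inequality, such a rational vector exists with probability at least $1-c_{\alpha'}^2/T^2$. If it exists and $|\hat\by-X'|>T^2\sqrt{Ds_0}$, the infimum in~\eqref{cov} is at most $\Psi(1/T)\le1/T$. Hence
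\[
\pi_1:=\PP\big(|\hat\by-X'|\le T^2\sqrt{Ds_0}\big)\ge1-\alpha'-\delta-c_{\alpha'}^2/T^2-1/T .
\]
If $X'$ were independent of $(\M,X'')$, the same event would have probability $\pi_0\le(T^2\sqrt{Ds_0})^{m-1}$. Since $X'$ and $X''$ are independent, the data-processing inequality gives
\[
\MI(\M;X'\mid X'')=\MI(X';\M,X'')\ge\pi_1\log(1/\pi_0)-\log2\ge\pi_1(m-1)L/2-O(1).
\]
Divide by $L/2$ and take the lower limit. Then let $T\to\infty$, and finally $\alpha'\to0$. The choice of $X$ does not depend on $\alpha'$ or $T$, so~\eqref{erasure} follows.

\textbf{Step 4: the Student bound.} Fix $\nu'>\max\{\nu-m+1,0\}$ and $D$. Choose $p$ so large that $\nu-m+1+(\nu+1)q/p<\nu'$. By the chain rule, \eqref{column} and~\eqref{erasure}, eventually
\[
\nu'\ge2\{\MI(\M;X'')+D\}/L .
\]
Return to level $1-\alpha$, and put $\ell_s=\inf_{\by}\ell(\by,X''+\sqrt sZ)$. This is a function of $\M$ and $X''+\sqrt sZ$ alone, and the function does not depend on $s$. By~\eqref{len}, $\EE\ell_s^2\le c^2(s+e^{-L})$, so Proposition~\ref{prop_chi} applies to $X''$.

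Let $\zeta=|Z|/\sqrt D$. The denominator in~\eqref{cov} is at least $\zeta\sqrt s$, so $1-\alpha-\delta\le\EE\Psi\big(\ell_s/(\zeta\sqrt s)\big)$ for every $s$. For $\zeta<1$, concavity of $\Psi$ gives $\Psi(t)\ge\zeta\Psi(t/\zeta)$. Thus in all cases
\[
\Psi(t/\zeta)\le\Psi(t)+(1-\zeta)_+,\qquad \EE(1-\zeta)_+\le\EE|1-\zeta^2|\le\sqrt{2/D}.
\]
Averaging over $s$ and using~\eqref{student}, we obtain
\begin{equation}\label{final}
1-\alpha\le\PP(|T_{\nu'}|\le c)+\frac c{\sqrt L}+\sqrt{\frac2D}+\delta .
\end{equation}
Pass to the limit along the sequence, and then let $D\to\infty$. This gives $\PP(|T_{\nu'}|\le c)\ge1-\alpha$ for every $\nu'>\max\{\nu-m+1,0\}$.

As $\nu'\downarrow0$, the Laplace transform $(1+2\lambda/\nu')^{-\nu'/2}$ of $\chi^2_{\nu'}/\nu'$ tends to one. Hence $\PP(|T_{\nu'}|\le c)\to0$, which forces $\nu>m-1$. Letting $\nu'\downarrow\nu-m+1$ now gives $c\ge t_{1-\alpha/2,\nu-m+1}$.
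\end{proof}

\section{Proof of Proposition~\ref{prop_well}}

\begin{proof}
Let $\Xi$ be a symmetric $p\times p$ matrix with zero diagonal and independent uniform signs above the diagonal. There is an absolute constant $C_1\ge1$ with $\PP(|\Xi|\le C_1\sqrt p)\ge1/2$ (Vershynin, 2018, Section 4.4). Condition $\Xi$ on this event. Each sign remains uniform, by the symmetry $\Xi\mapsto-\Xi$, and the joint entropy falls by at most $\log2$.

Put $\theta=1/(C_1\sqrt p)$ and assume that $d\ge p$. Let $V$ have $Q=\lfloor d/p\rfloor$ independent diagonal blocks $2\Id_p+\theta\Xi$, and let it be the identity on the remaining coordinates. Then $\Id_d\preceq V\preceq3\Id_d$. Statement 1 of Lemma~\ref{lem} gives $\MI(\M;V)\le C_2bd$, where $C_2$ depends only on $C_0$. By subadditivity of conditional entropy,
\[
\sum_{\text{blocks}}\ \sum_{i<j}\MI(\M;\Xi_{ij})\le\MI(\M;V)+Q\log2\le(C_2+1)bd .
\]
The sum has at least $d(p-1)/4$ terms. Take $p=1+\lceil32(C_2+1)b\rceil$. Then some sign satisfies $\MI(\M;\Xi_{ij})\le1/8$. By Pinsker's inequality, the conditional laws $P_\pm$ of $\M$ given $\Xi_{ij}=\pm1$ satisfy $\TV(P_+,P_-)\le1/2$.

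Query $\bv=(\be_i+\be_j)/\sqrt2$, for which $\sigma^2(\bv)=2+\theta\Xi_{ij}$, and let $Y=Nw(\C_{\bv^\top},1)^2$. Write $z=z_{1-\alpha/2}$ and
\[
\varphi(y)=1-\Psi(\sqrt y)+\lambda y,\qquad\lambda=\frac{e^{-z^2/2}}{z\sqrt{2\pi}} .
\]
Then $\varphi''>0$ and $\varphi'(z^2)=0$. Hence $\varphi(y)\ge\alpha+\lambda z^2+a_1\min\{(y-z^2)^2,1\}$ for some $a_1=a_1(\alpha)>0$. For each value of $Y$, at least one of the numbers $Y/(2\pm\theta)$ differs from $z^2$ by at least $z^2\theta/3$. The measures $P_+$ and $P_-$ have common mass at least $1/2$. Combining these facts with~\eqref{L} and Statement 2 of Lemma~\ref{lem},
\[
\alpha+\lambda c^2+2\varrho_N+\sqrt{3p/N}\ \ge\ \EE\varphi\Big(\frac Y{\sigma^2(\bv)}\Big)\ \ge\ \alpha+\lambda z^2+\frac{a_1}4\min\Big\{\frac{z^4\theta^2}9,1\Big\}.
\]
Since $\theta^2$ is of order $1/b$, the claim follows for large $N$.
\end{proof}

\section{Proof of the Upper Bounds}

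\subsection{Proof of Theorem~\ref{thm_upper}}

\begin{proof}
Here $\lesssim$ hides a factor $C(d\kappa)^{j}$, where $j$ is an absolute constant. The constants $C$ and $c_0>0$ depend only on $(K,\tau,\Gamma)$ and may change from line to line.

\textbf{Step 1: moments of the iterates.} Let $\Sigma=\EE[\bx\bx^\top]$. Assumption~\ref{as1} gives $\Gamma^{-1}A\preceq\Sigma\preceq\Gamma A$, so $V$ is comparable to $A^{-1}$. Hence the eigenvalues of $A$ and $\Sigma$ lie in $[c_0/\kappa,C]$, and $\EE|\bx|^4\le Cd^2$. For $\bbeta\in[-2,2]^d$, let $\Delta=\bbeta-\bbeta^*$ and
\[
\bar g(\bbeta)=\EE\big[\bx\{F_{\epsilon\mid\bx}(\bx^\top\Delta)-\tau\}\big],
\]
where $F_{\epsilon\mid\bx}$ is the conditional distribution function. Assumption~\ref{as1} implies $t\{F_{\epsilon\mid\bx}(t)-\tau\}\ge c_0|t|\min\{|t|,1\}$. By the Paley--Zygmund inequality, $|\bx^\top\Delta|\ge\|\bx^\top\Delta\|_2/2$ with probability at least $c_0$. Since $\|\bx^\top\Delta\|_2\le C\sqrt d$, it follows that
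\[
\Delta^\top\bar g(\bbeta)\ge\lambda|\Delta|^2,\qquad\lambda=c_0/(\kappa\sqrt d)\le1/2 .
\]
Let $\Delta_i=\bbeta_i-\bbeta^*$. The projection is nonexpansive, so $\EE|\Delta_i|^2\le(1-2\lambda\gamma)\EE|\Delta_{i-1}|^2+\gamma^2\EE|\bx|^2$. For $i\ge n_0$, using $e^{-t}\le6!/t^6$,
\begin{equation}\label{mom}
\EE|\Delta_i|^2\le d\,e^{-2\lambda n^{1/8}}+\gamma\,\EE|\bx|^2/(2\lambda)\lesssim\gamma .
\end{equation}

\textbf{Step 2: Gaussian coupling.} Let $g_i=\bx_i(\One_{\{y_i<\bx_i^\top\bbeta_{i-1}\}}-\tau)$ and $g_i^*=\bx_i(\One_{\{\epsilon_i<0\}}-\tau)$. Write~\eqref{ssgd} as
\[
\Delta_i=\Delta_{i-1}-\gamma\big(A\Delta_{i-1}+g_i^*+r_i+D_i+p_i\big),
\]
where $r_i=\bar g(\bbeta_{i-1})-A\Delta_{i-1}$, $D_i=g_i-g_i^*-\bar g(\bbeta_{i-1})$, and $p_i$ is the correction due to the projection. The Lipschitz condition gives $|r_i|\le\Gamma\,\EE|\bx|^3\,|\Delta_{i-1}|^2$. The $D_i$ are martingale differences with $\EE|D_i|^2\le\Gamma\,\EE|\bx|^3\,\EE|\Delta_{i-1}|$. Also $|p_i|\le|\bx_i|$, and $p_i=\mathbf 0$ unless $|\Delta_{i-1}|+\gamma|\bx_i|>1$. Thus $|p_i|\le|\bx_i|(|\Delta_{i-1}|+\gamma|\bx_i|)^2$. Summing over $n_0<i\le n$ and using~\eqref{mom},
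\[
\EE\Big|(n-n_0)A(\bbeta^{\mathrm{SF}}-\bbeta^*)+\sum_{i=n_0+1}^ng_i^*\Big|\lesssim\gamma^{-1/2}+n\gamma+\sqrt n\,\gamma^{1/4}\lesssim n^{3/8}.
\]
The vectors $A^{-1}g_i^*$ are i.i.d.\ and centered, with covariance $V$ and third absolute moment $\lesssim1$. Convolving a $1$-Lipschitz function with $\N(\mathbf 0,t^2\Id_d)$ changes it by at most $t\sqrt d$ and bounds its third derivative by $C/t^2$. Lindeberg replacement with $t=n^{-1/6}$ therefore shows that the normalized sum is within Wasserstein-$1$ distance $\lesssim n^{-1/6}$ of $\N(\mathbf 0,V)$.

Let $Y_k=\sqrt{N/K}\,(\bbeta^{\mathrm{SF}}_{(k)}-\bbeta^*)$ for the $k$-th stream. Since $n_0/n=O(n^{-1/8})$, there are i.i.d.\ vectors $\zeta_k\sim\N(\mathbf 0,V)$, on an enlarged probability space, with $\EE|Y_k-\zeta_k|\lesssim N^{-1/8}$. If $a_0$ is a large absolute constant and $\eta_0$ is small, the condition on $N$ gives
\begin{equation}\label{couple}
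\sum_{k=1}^K\EE|Y_k-\zeta_k|\le\eta^3/\sqrt{d\kappa}.
\end{equation}

\textbf{Step 3: rounding.} Put $\tilde Y_k=\sqrt{N/K}\,(\tilde\bbeta_{(k)}-\bbeta^*)=Y_k+\eta E_k$. Given the data, $E_k$ is centered with covariance at most $\Id_d/4$. The vector $\tilde\bbeta_{(1)}$ takes at most $(7\sqrt N/\eta)^d$ values. For $t\ge1$, a ball of radius $t\sqrt d$ contains at most $\{\sqrt{2\pi e}\,(t+1/2)\}^d\le(7t)^d$ integer points, by comparing volumes. Each stored difference therefore takes at most $(7\sqrt\kappa/\eta^2)^d$ values, which proves the bound on the number of bits. Since $\EE|\tilde Y_k|\le3\sqrt{d\kappa}$, the overflow event $\mathcal O$ has probability at most $6K\eta$.

\textbf{Step 4: the three requirements.} For~\eqref{E} and~\eqref{L}, normalize $\sigma(\bv)=1$, so that $|\bv|\le1$ and $\EE|\bv^\top(\tilde Y_k-\zeta_k)|\le2\eta$. Then
\[
\sqrt N\,\EE|\bv^\top(\bar\bbeta-\bbeta^*)|\le\EE\Big|\frac1{\sqrt K}\sum_k\bv^\top\tilde Y_k\Big|+\sqrt K\,\EE\big[|\bv^\top\tilde Y_1|\One_{\mathcal O}\big]\le\sqrt{2/\pi}+C\sqrt\eta .
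\]
This is at most one for small $\eta$, which proves~\eqref{E}.

Let $\mathrm{sd}(\cdot)$ denote the sample standard deviation over $k=1,\ldots,K$, which is a seminorm. For $\bv=R^\top\bu$, we have $\sqrt Nw(\C_R,\bu)\le c_1\,\mathrm{sd}(\bv^\top\tilde Y_k)\One_{\mathcal O^c}$. On $\mathcal O^c$, this standard deviation is at most $\sqrt{d\kappa}/\eta$. Using $\min\{s+t,t'\}\le s+\sqrt{tt'}$ for nonnegative numbers,
\[
\mathrm{sd}(\bv^\top\tilde Y_k)\One_{\mathcal O^c}\le\mathrm{sd}(\bv^\top\zeta_k)+\eta\,\mathrm{sd}(\bv^\top E_k)+\Big(\frac{\sqrt{d\kappa}}\eta\sum_k|Y_k-\zeta_k|\Big)^{1/2}.
\]
By~\eqref{couple}, the right side has $\mathcal L^2$ norm at most $1+2\eta$. This proves~\eqref{L} once $c_1(1+2\eta)\le c$.

The region~\eqref{region} is equivariant under invertible linear maps of the rows of $R$. For~\eqref{C}, we may therefore assume that $RVR^\top=\Id_m$, so that $|R|\le1$. The vectors $R\zeta_k$ are then i.i.d.\ standard normal, and $\EE|R(\tilde Y_k-\zeta_k)|\le2\sqrt m\,\eta$. Let $\mathcal U\subset(\RR^m)^K$ be the set on which the sample covariance is nonsingular and Hotelling's statistic is less than $c_1^2$. This set is open and does not depend on $(N,d,\kappa,P,R)$. Its standard Gaussian probability exceeds $1-\alpha$, because $c_1>h_{m,K-1}(\alpha)$. Choose a compact subset of $\mathcal U$ whose Gaussian probability still exceeds $1-\alpha$. It has positive distance from $\mathcal U^c$, so Markov's inequality gives
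\[
\PP(R\bbeta^*\in\C_R)\ge\PP\big((R\tilde Y_k)_{k\le K}\in\mathcal U\big)-6K\eta\ge1-\alpha
\]
for small $\eta$. This proves~\eqref{C}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor} and of the Converse in Theorem~\ref{thm_joint}}

\begin{proof}
Let $c>t_{1-\alpha/2,K-1}$. Apply Theorem~\ref{thm_upper} with $m=1$ and a fixed small $\eta$. Eventually $N\ge(d\kappa/\eta)^{a_0}$ and $B-\B(K-1)\ge Kd\log_2(7/\eta^2)$, so $\limsup c^*_\alpha(B)\le c$. In the other direction, $B\le\B(K-1+o(1))$ and $N/\kappa\to\infty$. Theorem~\ref{thm_lower}, applied along subsequences, gives $\liminf c^*_\alpha(B)\ge t_{1-\alpha/2,K-1}$. This proves Corollary~\ref{cor}.

For the converse in Theorem~\ref{thm_joint}, take $K=\nu+1$ and $\eta=1/\log\kappa$. The resulting summary does not depend on $\alpha$ and has at most $\B(\nu)+O(d\log\log\kappa)=\B(\nu+o(1))$ bits. For each $\alpha$ and each $c_\alpha>h_{m,\nu}(\alpha)$, the conditions of Theorem~\ref{thm_upper} hold eventually.
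\end{proof}

\end{document}
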